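# Critical hypergraphs give all zero-one facets for learning Bayesian network structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connected matroids are known to yield facets of the family-variable polytope with zero-one coefficients. We determine all facets with such coefficients: apart from the trivial ones, they correspond one-to-one to connected transversal-critical hypergraphs. Matroids are exactly the score equivalent case. Critical hypergraphs also yield facets of the characteristic-imset polytope. For $n$ variables, a point satisfying all score equivalent facet-defining inequalities can violate one of the new inequalities by a factor of order $n$, which is the largest possible order.

## 1 INTRODUCTION

This paper concerns the polytopes behind the *integer linear programming* (ILP) approach to learning *Bayesian network* (BN) structure. We first review what is known about their facets and then describe the results.

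### 1.1 FACETS IN THE ILP APPROACH

Maximizing a decomposable score over acyclic directed graphs amounts to maximizing a linear function over the *family-variable polytope* $\mathsf F$. For score equivalent criteria one may use the *characteristic-imset polytope* $\mathsf C$ instead (Hemmecke, Lindner, Studený, 2012). The standard cutting planes are the cluster inequalities (Jaakkola *et al.*, 2010) and the $k$-cluster inequalities (Cussens, 2011).

Cussens, Haws and Studený (2017a) identified the score equivalent facets of $\mathsf F$ with extreme supermodular functions. From this, Studený (2015) derived that every connected matroid on at least two variables gives a facet of both polytopes. His inequalities for $\mathsf F$ have zero-one coefficients and include the $k$-cluster inequalities. This is the theorem improved here.

Many further extreme supermodular functions are now known (Loho, Padrol, Poullot, 2025), but they give only score equivalent facets. Cussens *et al.* (2017b) enumerated the facets of $\mathsf F$ in low dimensions by computer. Facets have also been found for certain faces of $\mathsf C$, namely those given by a tree skeleton (Hollering, Johnson, Solus, 2024) or by a limit of two parents (Coons, Hollering, Chakrabarty Paul, 2026).

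### 1.2 CRITICAL HYPERGRAPHS

A hypergraph is *critical* if deleting any edge lowers the number of nodes needed to meet all edges. The cocircuits of a matroid form one example and the edges of an odd cycle another. We prove the following.

- Every connected critical hypergraph on at least two variables gives a facet of $\mathsf F$, and there are no other non-trivial zero-one facets. Giving each variable its own weight produces no further facets (Theorem 2).
- Matroids are precisely the score equivalent members of this class, and they form a vanishing fraction of it (Corollaries 1 and 2).
- Merging nodes of critical hypergraphs gives a complete linear description of $\mathsf F$ (Corollary 3).
- Every connected critical hypergraph as above gives an explicit facet of $\mathsf C$, provided it omits a variable or satisfies a simple condition that holds for matroids (Theorem 3).
- The new inequalities can be stronger than all score equivalent facets together by a factor linear in the number of variables (Theorem 4).

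Chvátal (1975) showed that connected critical graphs give facets of the stable set polytope. Sassano (1989) and Cornuéjols and Sassano (1989) developed criticality conditions for set covering. The last step of Lemma 3 below is Chvátal's argument. For the stable set polytope his condition is only sufficient, whereas for $\mathsf F$ criticality turns out to be necessary as well.

### 1.3 PAPER STRUCTURE

Definitions are collected in § 2, and facts about supermodular functions in § 3. The facets are constructed and classified in § 4, and their strength is determined in § 5. An example follows in § 6 and a discussion in § 7.

## 2 BASIC CONCEPTS

Let $N$ be a set of $n\ge2$ variables. A *cluster* is a subset with at least two elements. We write $S+a$ and $S-a$ for $S\cup\{a\}$ and $S\setminus\{a\}$.

### 2.1 POLYTOPES FOR LEARNING

A *family* is a pair $(a|B)$ with $a\in N$ and $B\subseteq N-a$. Let $\Upsilon$ be the set of families with $B\ne\emptyset$. For an acyclic directed graph (DAG) $G$ over $N$, put $\eta_G(a|B)=1$ if $B$ is the parent set $\mathrm{pa}_G(a)$, and $\eta_G(a|B)=0$ otherwise. The convex hull of these vectors is the full-dimensional polytope $\mathsf F\subseteq\mathbb R^\Upsilon$.

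Every $\eta\in\mathbb R^\Upsilon$ is extended by $\eta(a|\emptyset):=1-\sum_{B\neq\emptyset}\eta(a|B)$. The inequalities $\eta(a|B)\ge0$, including those with $B=\emptyset$, are called *trivial*, as are the facets they define. For a function $p$ on all families, put
$$p\cdot\eta:=\sum_{a\in N}\ \sum_{B\subseteq N-a}p(a|B)\,\eta(a|B).$$
An *objective* is such a function $o$ with $o(a|\emptyset)=0$ for all $a$. It is *score equivalent* (SE) if $o\cdot\eta_G$ is the same for Markov equivalent DAGs. A facet is *zero-one*, or *SE*, if it is defined by $o\cdot\eta\le u$ with a zero-one, or SE, objective.

Let $\Lambda$ be the class of clusters. The *characteristic imset* $\mathsf c_G\in\{0,1\}^\Lambda$ has $\mathsf c_G(S)=1$ iff $S-a\subseteq\mathrm{pa}_G(a)$ for some $a\in S$. Such a node $a$ is unique. The convex hull of these vectors is the full-dimensional polytope $\mathsf C$. Its all-one vertex is the *1-imset*.

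For a set function $f$, write $\Delta f(a|B):=f(B+a)-f(B)$. A set function is *standardized* if it vanishes on sets with at most one element. The formula $m(S)=\sum_{T\in\Lambda,\,T\subseteq S}\mathsf z(T)$ is a linear bijection between vectors $\mathsf z\in\mathbb R^\Lambda$ and standardized functions $m$. The definitions give
$$\langle\mathsf z,\mathsf c_G\rangle=\Delta m\cdot\eta_G. \tag{1}$$

### 2.2 CONCEPTS FROM HYPERGRAPH THEORY

A *hypergraph* $\mathcal H$ is a class of non-empty sets, called *edges*. It is *on* the set $C=\bigcup\mathcal H$. A *transversal* is a set meeting every edge, and $\tau(\mathcal H)$ is the least size of a transversal. A non-empty hypergraph is *connected* if its edges cannot be split into two non-empty classes with disjoint unions. Every hypergraph decomposes into connected *components*, over which $\tau$ is additive.

We call $\mathcal H$ *critical* if deleting any edge lowers $\tau$. Then each edge $E$ has a set $I_E$ of size $\tau(\mathcal H)-1$ that misses $E$ and meets all other edges. Hence
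$$I_E+a\ \text{ is a minimum transversal for every } a\in E. \tag{2}$$
The edges of a critical hypergraph are incomparable under inclusion, and its components are critical. Every hypergraph can be *pruned* to a critical one with the same $\tau$ by deleting edges.

For $C\subseteq N$ define a closure operator and a function on families by
$$\mathrm{cl}(S):=N\setminus\bigcup\{E\in\mathcal H: E\cap S=\emptyset\},\qquad
w_{\mathcal H}(a|B):=\begin{cases}1& a\notin\mathrm{cl}(B),\\0& a\in\mathrm{cl}(B).\end{cases}$$
The function $w_{\mathcal H}$ is additive over components. A set $S$ is *closed* if $\mathrm{cl}(S)=S$. If $\mathcal H$ is critical, its edges are the complements of the maximal proper closed sets.

The *height* $h(S)$ is the greatest number of steps in a strictly increasing chain of closed sets from $\mathrm{cl}(\emptyset)=N\setminus C$ to $\mathrm{cl}(S)$. Thus
$$\Delta h\ge w_{\mathcal H},\qquad\text{and}\qquad \Delta h(a|B)=0\ \text{ whenever } w_{\mathcal H}(a|B)=0. \tag{3}$$

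Order the nodes of a DAG $G$ so that parents precede children. The first node of an edge has no parent in that edge. Consequently,
$$T_G:=\{a: w_{\mathcal H}(a|\mathrm{pa}_G(a))=1\}\ \text{ contains the first node of every edge.} \tag{4}$$
So $T_G$ is a transversal, and $w_{\mathcal H}\cdot\eta\ge\tau(\mathcal H)$ is valid for $\mathsf F$. An equivalent form of this inequality is
$$\sum_{a\in C}\ \ \sum_{B\subseteq N-a:\ a\in\mathrm{cl}(B)}\eta(a|B)\ \le\ |C|-\tau(\mathcal H). \tag{5}$$
Its objective is $o_{\mathcal H}(a|B)=|C\cap\{a\}|-w_{\mathcal H}(a|B)$.

**Example 1** Let $\mathcal H$ be the class of cocircuits, that is, complements of hyperplanes, of a connected matroid on a cluster $C$; see (Oxley, 1992). This hypergraph is connected. Its transversals in $C$ are the spanning sets, so $\tau(\mathcal H)$ is the rank. It is critical because a basis of the hyperplane $C\setminus E$ serves as $I_E$. Within $C$, $\mathrm{cl}$ is the matroid closure and $h$ is the rank function. A family $(a|B)$ occurs in (5) iff $a\in D\subseteq B+a$ for some circuit $D$. Thus (5) is the inequality of (Studený, 2015, Theorem 3).

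### 2.3 RULES AND KEYS

Consider a system of *rules* $B\to a$, with $a\notin B$, on a finite set $V$. Such a rule permits adding $a$ to any set containing $B$. A set is *saturated* if no rule enlarges it. It is a *key* if repeated use of the rules enlarges it to $V$. The first part of the next lemma is standard in the theory of functional dependencies.

**LEMMA 1** *Let $\mathcal E$ be the hypergraph of complements of saturated proper subsets of $V$. Its transversals in $V$ are the keys. Every $\mathcal H\subseteq\mathcal E$ satisfies $w_{\mathcal H}(a|B)=0$ for each rule $B\to a$.*

**Proof:** A set is a key iff it lies in no saturated proper subset, that is, iff it meets every edge. If an edge misses $B$, then its saturated complement contains $B$ and hence $a$. □

## 3 SUPERMODULAR FUNCTIONS

A set function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and *supermodular* if $-f$ is submodular. We use the following results of Cussens *et al.* (2017a, Lemmas 2, 5, 7 and Theorem 1).

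**THEOREM 1** *(a) If $o\cdot\eta\le u$ defines a non-trivial facet of $\mathsf F$, with $o$ an objective, then $o\ge0$.*

*(b) An objective is SE iff it equals $\Delta m$ for a standardized $m$.*

*(c) Every SE facet of $\mathsf F$ is defined by $\Delta m\cdot\eta\le m(N)$ for a standardized supermodular $m$.*

A *polymatroid* is a non-decreasing submodular function $r$ with $r(\emptyset)=0$. Let $\mathsf R$ be the set of vectors satisfying the trivial inequalities and
$$\Delta r\cdot\eta\ge r(N)\qquad\text{for all polymatroids } r \text{ on } N. \tag{6}$$
Polymatroids form a polyhedral cone, so $\mathsf R$ is a polytope. It is non-empty because every complete DAG satisfies (6) with equality.

The inequality in Theorem 1(c) is (6) for $r(S)=\sum_{a\in S}\Delta m(a|N-a)-m(S)$. Hence the points of $\mathsf R$ satisfy all SE facet-defining inequalities, including all matroid inequalities.

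**LEMMA 2** *For every function $w\ge0$ on families, there are $\eta\in\mathsf R$ and a polymatroid $r$ with $\Delta r\le w$ and $w\cdot\eta\le r(N)$.*

**Proof:** Let $\eta$ minimize $w\cdot\eta$ over $\mathsf R$. Linear programming duality gives a polymatroid $r_0$ and real multipliers $\mu_a$ for the equations $\sum_B\eta(a|B)=1$, such that the submodular function $f(S):=r_0(S)+\sum_{a\in S}\mu_a$ satisfies $\Delta f\le w$ and $f(N)=w\cdot\eta$. Put
$$r(S):=\min_{T\supseteq S}f(T)-\min_{T}f(T).$$
This function is non-decreasing and vanishes at $\emptyset$. Applying the submodularity of $f$ to two minimizers shows that $r$ is submodular. Since $f(\emptyset)=0$, we have $r(N)\ge f(N)$.

Let $T\supseteq B$ attain the first minimum for $S=B$. If $a\in T$, then $\Delta r(a|B)=0$. Otherwise $\Delta r(a|B)\le\Delta f(a|T)\le\Delta f(a|B)\le w(a|B)$. □

## 4 MAIN RESULT

The following lemma serves both polytopes. A DAG is called *tight* if it satisfies (5) with equality.

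**LEMMA 3** *Let $\mathcal H$ be a connected critical hypergraph on a cluster $C$, and let $Z\subseteq N\setminus C$. Let $\mathcal A$ be a set of families containing every $(a|\emptyset)$, and every $(a|B)$ with $Z\subseteq B$ and $w_{\mathcal H}(a|B)=0$. Suppose an objective $p$ satisfies $p\cdot\eta_G=u$ for all tight DAGs $G$ whose families belong to $\mathcal A$. Then there is $\lambda\in\mathbb R$ with $u=\lambda(|C|-\tau(\mathcal H))$ and*
$$p(a|B)=\lambda\,o_{\mathcal H}(a|B)\qquad\text{for all }(a|B)\in\mathcal A\text{ with }a\notin Z.$$

**Proof:** Write $w=w_{\mathcal H}$, and call a tight DAG *admissible* if its families belong to $\mathcal A$. For a minimum transversal $T$, let $G^T$ be the DAG in which the nodes of $T\cup Z$ have no parents and all others have the parent set $T\cup Z$. It is admissible.

The edges are incomparable and $\mathcal H$ is connected on a cluster, so no edge is a singleton. Therefore $w(a|N-a)=0$ for all $a$. By (2), every node is also avoided by some minimum transversal. For $a\notin Z$ put $y_a:=p(a|N-a)$.

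Consider $(a|B)\in\mathcal A$ with $a\notin Z$. Suppose first that $w(a|B)=0$, and choose a minimum transversal $T$ avoiding $a$. The node $a$ has no children in $G^T$. Replacing its parent set by $B$, or by $N-a$, gives an admissible DAG. Hence $p(a|B)=y_a$. Taking $B=\emptyset$ shows that $y_a=0$ for $a\notin C\cup Z$.

Suppose next that $w(a|B)=1$. Choose an edge $E$ containing $a$ and missing $B$. Assign parent sets in the following order:

- the nodes of $I_E\cup Z$ get $\emptyset$;
- the remaining nodes outside $E$ get $I_E\cup Z$;
- the node $a$ gets $B$;
- the nodes of $E-a$ get $(I_E\cup Z)+a$.

This gives a DAG $G$. Since $E$ is the only edge missing $I_E$, we have $T_G=I_E+a$, and $G$ is admissible. The same holds with $B$ replaced by $\emptyset$. Hence $p(a|B)=0$.

Finally, evaluating $p$ at $G^T$ gives $u=\sum_{b\in C\setminus T}y_b$ for every minimum transversal $T$. Comparing $T=I_E+a$ with $T=I_E+b$ gives $y_a=y_b$ for $a,b\in E$. By connectedness, $y$ has a constant value $\lambda$ on $C$. □

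### 4.1 FAMILY-VARIABLE POLYTOPE

**THEOREM 2** *(a) For every connected critical hypergraph on a cluster, (5) defines a non-trivial facet of $\mathsf F$. Distinct hypergraphs give distinct facets.*

*(b) Let $o\cdot\eta\le u$ define a non-trivial facet of $\mathsf F$, with $o$ an objective. Suppose that, for each $a\in N$, the coefficients $o(a|B)$ take at most one non-zero value. Then the inequality is a positive multiple of one from (a).*

*In particular, the non-trivial zero-one facets of $\mathsf F$ correspond one-to-one to the connected critical hypergraphs on clusters.*

**Proof:** (a) Apply Lemma 3 with $Z=\emptyset$ and with $\mathcal A$ the set of all families. It shows that exactly one hyperplane contains the face defined by (5), so this face is a facet.

We have $o_{\mathcal H}(a|N-a)=1$ exactly for $a\in C$. As $|C|\ge2$, the facet is non-trivial. The facet determines $o_{\mathcal H}$, hence $C$ and $\mathrm{cl}$, and hence $\mathcal H$.

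(b) By Theorem 1(a), $o(a|B)\in\{0,x_a\}$, where $x_a:=\max_Bo(a|B)\ge0$. Call $x(S):=\sum_{a\in S}x_a$ the *weight* of $S$. Introduce the rule $B\to a$ whenever $o(a|B)=x_a$, and let $\kappa$ be the least weight of a key.

Start with a key of weight $\kappa$, whose nodes get no parents. Add the other nodes one at a time, each with the premise of the rule used as its parent set. The resulting DAG shows that
$$u\ge x(N)-\kappa .$$

Take $\mathcal E$ from Lemma 1. Its edges contain no nodes of weight zero, since such nodes have the rule $\emptyset\to a$. Let $\mathcal H\subseteq\mathcal E$ be an inclusion-minimal subclass whose lightest transversal still has weight $\kappa$. It may be empty. Let $\mathcal H_j$ be its components and $\kappa_j$ their least transversal weights, so that $\kappa=\sum_j\kappa_j$.

Regard $x$ as the function $(a|B)\mapsto x_a$, and multiply functions pointwise. Since $x\cdot\eta=x(N)$, we have the identity
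$$u-o\cdot\eta=\bigl(u-x(N)+\kappa\bigr)+(x-xw_{\mathcal H}-o)\cdot\eta+\sum_j\bigl((xw_{\mathcal H_j})\cdot\eta-\kappa_j\bigr). \tag{7}$$
The first term is a non-negative constant. The second is a non-negative combination of the functions $\eta(a|B)$, because $o(a|B)=x_a$ implies $w_{\mathcal H}(a|B)=0$ by Lemma 1. Each term of the last sum is non-negative on $\mathsf F$ by (4).

All these summands vanish on the facet. As $\mathsf F$ is full-dimensional, each is a non-negative multiple of the left side of (7). The constant must be zero. The second term must also be zero, since the facet is non-trivial. Thus our inequality is a positive multiple of
$$(xw_{\mathcal H_j})\cdot\eta\ge\kappa_j \tag{8}$$
for some $j$. The set $\bigcup\mathcal H_j$ is a cluster, since otherwise (8) holds identically with equality. Deleting any edge of $\mathcal H_j$ lowers $\kappa_j$, so its edges are incomparable.

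It remains to show that $x$ is constant on this cluster. Let $a,b\in E\in\mathcal H_j$. A non-trivial facet does not lie in the hyperplane $\eta(a|N\setminus E)=0$. Hence some DAG $G$ with $\mathrm{pa}_G(a)=N\setminus E$ satisfies (8) with equality. The set $T_G$, formed for $\mathcal H_j$, contains $a$ and has weight $\kappa_j$.

Every edge other than $E$ meets $N\setminus E$, so its first node precedes $a$. By (4), $(T_G-a)+b$ is a transversal, which forces $x_b\ge x_a$. By symmetry and connectedness, $x$ is a positive constant on $\bigcup\mathcal H_j$. Therefore $\mathcal H_j$ is critical, and (8) is a positive multiple of its inequality (5). □

**COROLLARY 1** *For a connected critical hypergraph $\mathcal H$ on a cluster $C$, the following are equivalent:*

1. *$\mathcal H$ is the class of cocircuits of a connected matroid on $C$;*
2. *$h(N)=\tau(\mathcal H)$;*
3. *$o_{\mathcal H}$ is SE.*

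**Proof:** Example 1 gives 1 ⇒ 2.

Assume 2. By (3), every complete DAG $G$ satisfies
$$\tau(\mathcal H)\le w_{\mathcal H}\cdot\eta_G\le\Delta h\cdot\eta_G=h(N),$$
and equality holds throughout. Every family occurs in a complete DAG, so $w_{\mathcal H}=\Delta h$. Theorem 1(b) gives 3.

Assume 3, and write $o_{\mathcal H}=\Delta m$. The function $r(S)=|S\cap C|-m(S)$ vanishes at $\emptyset$. Its increments $w_{\mathcal H}(a|B)$ are zero-one and non-increasing in $B$. It is therefore the rank function of a matroid with closure $\mathrm{cl}$ and set of loops $N\setminus C$. The hyperplanes are the maximal proper closed sets, so the cocircuits form $\mathcal H$. As $\mathcal H$ is connected, so is the restriction of the matroid to $C$. □

**COROLLARY 2** *The polytope $\mathsf F$ has $2^{\Theta(2^n/n^{1/2})}$ zero-one facets. Only $2^{O(2^n/n^{3/2})}$ of them come from matroids.*

**Proof:** An $n$-element set has $2^{O(2^n/n^{1/2})}$ classes of incomparable subsets (Kleitman, 1969) and carries $2^{O(2^n/n^{3/2})}$ matroids (Bansal, Pendavingh, van der Pol, 2015). This gives the upper bounds.

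For the lower bound let $n\ge6$. Fix distinct $a,b\in N$, and put $L=N\setminus\{a,b\}$ and $j=\lfloor|L|/2\rfloor$. Take all $(j+1)$-subsets of $L$ as edges. For each $j$-subset $D\subseteq L$, also choose one of $D+a$ and $D+b$ as an edge.

A transversal has at least $|L|-j$ elements in $L$, and the set $L\setminus D$ misses exactly the edge chosen for $D$. Hence $\tau>|L|-j$, and pruning never deletes a chosen edge. The chosen edges keep the pruned hypergraph connected. Different choices thus give $2^{\binom{n-2}{j}}$ distinct connected critical hypergraphs. □

Larger coefficients arise by merging nodes. The construction is analogous to the expansion of an integer polymatroid into a matroid (Helgason, 1974).

**COROLLARY 3** *The polytope $\mathsf F$ is described by the trivial inequalities and the inequalities*
$$\sum_{v\in V}\ \sum_{B\subseteq N-\varphi(v)}w_{\mathcal H}\bigl(v\,|\,\varphi^{-1}(B)\bigr)\,\eta(\varphi(v)|B)\ \ge\ \tau(\mathcal H), \tag{9}$$
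*where $\mathcal H$ is a connected critical hypergraph on any finite set $V$ and $\varphi:V\to N$ is any map.*

**Proof:** Given a DAG, choose in each edge an element whose image comes first. The chosen elements form a transversal and each contributes one to (9). So (9) is valid.

Conversely, use the equations $\sum_B\eta(a|B)=1$ to write a facet-defining inequality as $p\cdot\eta\ge k$ with $p$ non-negative and integral. If $k\le0$, it follows from the trivial inequalities. Otherwise let $V=N\times\{1,\dots,\max p\}$, with $\varphi$ the projection. Take the rules $\varphi^{-1}(B)\to(a,i)$ for $i>p(a|B)$.

Enlarge a key $K$ to $V$ one element at a time. Order the nodes $a\in N$ by the time at which $\varphi^{-1}(a)$ becomes complete, breaking initial ties arbitrarily. Let $B_a$ minimize $p(a|B)$ over the sets $B$ of predecessors of $a$. These sets are the parent sets of a DAG. No element $(a,i)$ with $i\le p(a|B_a)$ can have been added by a rule, so
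$$|K|\ge\sum_ap(a|B_a)\ge k.$$
Lemma 1 and pruning give a critical $\mathcal H$ with $\tau(\mathcal H)\ge k$ whose coefficients in (9) are at most those of $p$. The sum of (9) over its components, together with the trivial inequalities, implies $p\cdot\eta\ge k$. □

### 4.2 CHARACTERISTIC-IMSET POLYTOPE

Outside the matroid case, (5) cannot be rewritten in terms of characteristic imsets, by Corollary 1. One can nevertheless obtain a facet of $\mathsf C$ by using the height in place of the matroid rank. We also need the function
$$g(\emptyset):=0,\qquad g(S):=\max_{a\in S}\,\bigl[g(S-a)+w_{\mathcal H}(a|S-a)\bigr]. \tag{10}$$
Clearly $\Delta g\ge w_{\mathcal H}$, and induction using (3) gives $g\le h$.

**THEOREM 3** *Let $\mathcal H$ be a connected critical hypergraph on a cluster $C$. Define $f$ in either of the following ways.*

*(i) If $h(\{a\})=1$ for all $a\in C$, put $f=h$.*

*(ii) If $C\ne N$, fix $b\in N\setminus C$. Put $f(S)=h(S)$ if $b\in S$, and $f(S)=g(S)$ otherwise.*

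*Then*
$$\sum_{T\in\Lambda}\mathsf z(T)\,\mathsf c(T)\le|C|-\tau(\mathcal H),\qquad \mathsf z(T):=-\sum_{L\subseteq T}(-1)^{|T\setminus L|}f(L), \tag{11}$$
*defines a facet of $\mathsf C$. This facet contains the 1-imset iff $\mathcal H$ is the class of cocircuits of a matroid.*

The condition in (i) says that the edges through one node of $C$ never form a proper subclass of those through another. It holds for matroids, where (11) is the inequality of (Studený, 2015, Corollary 2). It also holds whenever all nodes of $C$ lie in equally many edges.

**Proof:** Put $Z=\emptyset$ in case (i) and $Z=\{b\}$ in case (ii). In both cases $m(S):=|S\cap C|-f(S)$ is standardized, and it corresponds to $\mathsf z$ by Möbius inversion.

We have $\Delta f\ge w_{\mathcal H}$. For families $(b|B)$ in case (ii), this reads $h(B+b)-g(B)\ge0$. For all other families it follows from (3) and (10). By (1),
$$\langle\mathsf z,\mathsf c_G\rangle=|C|-\Delta f\cdot\eta_G\le|C|-w_{\mathcal H}\cdot\eta_G\le|C|-\tau(\mathcal H),$$
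so (11) is valid.

Let $\mathcal A$ be the set of families on which $\Delta f=w_{\mathcal H}$, or equivalently $\Delta m=o_{\mathcal H}$. It satisfies the hypothesis of Lemma 3. Every tight DAG with families in $\mathcal A$ gives equality in (11). Such DAGs exist and $|C|>\tau(\mathcal H)$, so $\mathsf z\neq0$.

Suppose $\langle\mathsf z',\mathsf c\rangle=u$ on the face defined by (11), and let $m'$ correspond to $\mathsf z'$. Lemma 3 with $p=\Delta m'$ gives $\lambda$ such that $u=\lambda(|C|-\tau(\mathcal H))$ and the standardized function $d:=m'-\lambda m$ satisfies
$$d(B+a)=d(B)\qquad\text{for }(a|B)\in\mathcal A,\ a\notin Z. \tag{12}$$
It suffices to prove that $d=0$.

If $Z\subseteq S$, adding the elements of $\mathrm{cl}(S)\setminus S$ one at a time gives $d(S)=d(\mathrm{cl}(S))$. Now let $X$ be closed with $h(X)>0$. Choose a closed $Y\subset X$ with $h(Y)=h(X)-1$, and choose $a\in X\setminus Y$. Then $Z\subseteq Y$, $\mathrm{cl}(Y+a)=X$ and $(a|Y)\in\mathcal A$. Hence $d(X)=d(Y+a)=d(Y)$. Induction on the height yields
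$$d(S)=d(\mathrm{cl}(\emptyset))=d(Z)=0\qquad\text{for all }S\supseteq Z.$$

In case (ii) there remain the non-empty sets $S$ avoiding $b$. A maximizer $a$ in (10) has $(a|S-a)\in\mathcal A$, so $d(S)=0$ by (12) and induction on $|S|$. Thus (11) defines a facet.

At the 1-imset, the left side of (11) equals $m(N)=|C|-h(N)$. The last claim follows from Corollary 1. □

These facets also differ from the *specific inequalities* for $\mathsf C$, which follow from the trivial inequalities (Studený, Haws, 2013). Indeed, give the nodes in $Z$ no parents and every other node $a$ the parent set $N-a$. The code $\eta$ of this cyclic graph satisfies the trivial inequalities, but $\Delta f\cdot\eta=0<\tau(\mathcal H)$.

A five-variable facet that is neither specific nor tight at the 1-imset was found by Orlinskaya; see (Cussens *et al.*, 2017a). Theorem 3 gives infinite families of such facets.

## 5 STRENGTH OF THE NEW INEQUALITIES

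For an edge $E\in\mathcal H$, the polymatroid $r(S)=\min\{1,|S\cap E|\}$ satisfies $\Delta r\le w_{\mathcal H}$. Hence
$$w_{\mathcal H}\cdot\eta\ge1\qquad\text{for all }\eta\in\mathsf R. \tag{13}$$
So a point of $\mathsf R$ cannot violate $w_{\mathcal H}\cdot\eta\ge\tau(\mathcal H)$ by a factor greater than $n$. We show that this order is attained.

Lemma 2 links the question to the Shannon entropy of a closure operator. Gadouleau (2013) studied this quantity and constructed closure operators with bounded entropy and arbitrarily large smallest keys. Here the smallest key must have size linear in the number of elements.

**LEMMA 4** *There is $\gamma>0$ such that, for all sufficiently large $n$, some system of rules on $N$ has the following properties.*

*(a) If a polymatroid $r$ satisfies $\Delta r\le1$, and $\Delta r(a|B)=0$ for every rule $B\to a$, then $r(N)\le400$.*

*(b) Every key has at least $\gamma n$ elements.*

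**Proof:** Let $q=\lfloor\delta n\rfloor$, where $\delta>0$ is a small absolute constant. Put $M=2^{21}q$, $[M]=\{1,\dots,M\}$ and $\varepsilon=1/200$.

*Step 1: two random choices.* The first is the usual random expander construction, going back to Pinsker (1973). Choose independent uniform permutations $\pi_0,\dots,\pi_9$ of $[M]$. The probability that some $J$ with $1\le|J|\le q$ has $|\bigcup_l\pi_l(J)|\le8|J|$ is at most
$$\sum_{j=1}^q\binom Mj\binom M{8j}\Bigl(\frac{8j}M\Bigr)^{10j}\le\sum_{j=1}^q\Bigl(\frac{64e^9j}{M}\Bigr)^j\le\sum_{j\ge1}4^{-j}<1.$$
Fix permutations with no such $J$. Then
$$|\{v:\pi_l(v)\in S\text{ for all }l\}|\le|S|/8\qquad\text{for all }S\subseteq[M],\ |S|\le2q. \tag{14}$$
Indeed, the set on the left cannot have a $q$-element subset, so the expansion property applies to the whole of it.

Next choose $M$ infinite words with independent uniform letters from $N$. For $A\subset N$, let $\ell_t(A)$ be the length of the longest prefix of word $t$ with all letters in $A$. Put $W=\lceil(1+\varepsilon)q\rceil\le2q$.

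If $\sum_t\ell_t(A)\ge W$, then some prefixes of total length $W$ have all letters in $A$. There are at most $2^{W+M}$ choices of their lengths. The probability that this happens for some $A$ with $|A|=q$ is therefore at most
$$\Bigl(\frac{en}q\Bigr)^q2^{W+M}\Bigl(\frac qn\Bigr)^W\le\bigl(e\,2^{2+2^{21}}\delta^{\varepsilon}\bigr)^q,$$
which is less than one for small $\delta$. Almost surely every word contains every letter. We can thus fix words, each containing every letter, such that
$$\sum_t\ell_t(A)<(1+\varepsilon)q\qquad\text{whenever }|A|=q. \tag{15}$$

*Step 2: the rules.* Define $s_{20j+l}:=2^j(20+l)$ for $j\ge0$ and $0\le l<20$. Then
$$s_0=20,\qquad s_{i+20}=2s_i,\qquad s_{i+1}-s_i\ge s_i/40.$$
Let $U(t,i)$ be the set of the first $s_i$ letters of word $t$. For $v\in[M]$ and $i\ge0$, put $t(v,i):=\pi_{\lfloor i/2\rfloor\bmod10}(v)$ and
$$X(v,i):=\bigcup_{l=0}^9U(\pi_l(v),0)\ \cup\bigcup_{\substack{0\le j\le i\\ j\equiv i\ (\mathrm{mod}\ 2)}}U(t(v,j),j).$$
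The rules belonging to the pair $(v,i)$ are
$$X(v,i)\to a\qquad\text{for }a\in U(t(v,i+2),\,i+1)\setminus X(v,i).$$

*Step 3: proof of (a).* Write $t=t(v,i+2)$. Then $X(v,i+2)=X(v,i)\cup U(t,i+2)$. By the rules, adding $U(t,i+1)$ to $X(v,i)$ does not change $r$. Submodularity and monotonicity therefore give
$$r(X(v,i+2))-r(X(v,i))\le r(U(t,i+2))-r(U(t,i+1)).$$
Let $\alpha_i$ be the average of $r(X(v,i))$ over $v$, and $\beta_i$ the average of $r(U(t,i))$ over $t$. Since $v\mapsto t(v,i+2)$ is a permutation,
$$\alpha_{i+2}-\alpha_i\le\beta_{i+2}-\beta_{i+1}.$$
Both averages equal $r(N)$ for large $i$. Summing over $i\ge0$ gives
$$2r(N)-\alpha_0-\alpha_1\le r(N)-\beta_1.$$
Moreover, $\alpha_1\le\alpha_0+\beta_1$ by subadditivity, and $\alpha_0\le10s_0=200$. Hence $r(N)\le2\alpha_0\le400$.

*Step 4: proof of (b).* Let $K$ be a key. We show that $|K|\ge q/164$, and may assume $|K|<q$.

Enlarge $K$ in rounds. In each round choose a pair $(v,i)$ whose rules enlarge the current set. Read the first $s_{i+1}$ letters of word $t(v,i+2)$ in order, adding those not yet present. Stop, possibly within a round, as soon as the current set $A$ has exactly $q$ elements.

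Write $\ell_t=\ell_t(A)$. Let $e_t\le\ell_t$ be the length of the longest prefix of word $t$ that was read. Every element of $A\setminus K$ was read. Together with (15), this gives
$$\sum_te_t\ge q-|K|,\qquad\sum_t(\ell_t-e_t)\le|K|+\varepsilon q. \tag{16}$$
For each $t$ with $e_t>0$, fix a pair $(v,i)$ in whose round that prefix was read. Then $t=t(v,i+2)$, $X(v,i)\subseteq A$ and $e_t\le s_{i+1}$. Distinct words receive distinct pairs. There are two kinds of such words.

For words of the first kind, $X(v,i+2)\subseteq A$. Then $\ell_t\ge s_{i+2}$, so $\ell_t-e_t\ge s_{i+1}/40\ge e_t/40$. By (16), these words contribute at most $40(|K|+\varepsilon q)$ to $\sum_te_t$.

For words of the second kind, $X(v,i+2)\not\subseteq A$. The sets $X(v,i)$ increase along each parity class of $i$, so each $v$ occurs for at most two such words. Put $\mu_v:=\min_l\ell_{\pi_l(v)}$.

- If $i\ge18$, the indices $i,i-2,\dots,i-18$ use all ten permutations. Hence $\mu_v\ge s_{i-18}=s_{i+2}/2$.
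- If $i<18$, then $\mu_v\ge s_0\ge s_{i+1}/2$.

In both cases $e_t\le2\mu_v$. For each integer $j\ge1$, the set $\{t:\ell_t\ge j\}$ has at most $2q$ elements by (15). Apply (14) to it and sum over $j$ to get $\sum_v\mu_v\le\frac18\sum_t\ell_t$. Words of the second kind thus contribute at most $4\sum_v\mu_v\le(1+\varepsilon)q/2$.

Combining the two contributions with (16) yields
$$q-|K|\le40(|K|+\varepsilon q)+(1+\varepsilon)q/2.$$
Since $\varepsilon=1/200$, this implies $41|K|\ge q/4$. □

**THEOREM 4** *There is $\gamma'>0$ such that, for all sufficiently large $n$, there are a connected critical hypergraph $\mathcal H$ on a cluster and a point $\eta\in\mathsf R$ with*
$$\tau(\mathcal H)\ge\gamma'n\qquad\text{and}\qquad w_{\mathcal H}\cdot\eta\le400.$$

**Proof:** Apply Lemma 1 to the rules of Lemma 4 and prune. This gives a critical hypergraph $\mathcal H'$ with $\tau(\mathcal H')\ge\gamma n$, such that $w_{\mathcal H'}$ vanishes on all rules. Lemmas 2 and 4(a) give $\eta\in\mathsf R$ with $w_{\mathcal H'}\cdot\eta\le400$.

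By (13), $\mathcal H'$ has at most 400 components. One of them, $\mathcal H$, has $\tau(\mathcal H)\ge\gamma n/400$, so for large $n$ it is on a cluster. Finally, $w_{\mathcal H}\cdot\eta\le w_{\mathcal H'}\cdot\eta$. □

## 6 FIVE VARIABLES EXAMPLE

**Example 2** Let $N=\mathbb Z_5$, and let $\mathcal H$ consist of the edges $\{i,i+1\}$ of the pentagon. It is connected and critical with $\tau(\mathcal H)=3$. Theorem 2 gives the facet-defining inequality
$$\sum_{i\in\mathbb Z_5}\ \ \sum_{B\subseteq N-i:\ i-1,\,i+1\in B}\eta(i|B)\ \le\ 2. \tag{17}$$

The closed sets are $\emptyset$, the runs of one, two or three consecutive nodes, and $N$. Their heights are $0,1,2,3,4$, respectively. As $h(N)\ne\tau(\mathcal H)$, no matroid gives (17). Theorem 3(i) yields the following facet-defining inequality for $\mathsf C$:
$$-\sum_{i\in\mathbb Z_5}\mathsf c(\{i,i+2\})+\sum_{|S|=3}\mathsf c(S)-\sum_{|S|=4}\mathsf c(S)+\mathsf c(N)\ \le\ 2.$$
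Its left side equals one at the 1-imset.

The known entropy bound for the pentagon (see Gadouleau, 2013) shows what (17) adds to the SE facets. A polymatroid $r$ with $\Delta r\le w_{\mathcal H}$ satisfies
$$4\ge r(\{1,2,3\})+r(\{2,3,4\})\ge r(N)+r(\{2,3\})\ge2r(N)-1.$$
The last step uses $\mathrm{cl}(\{0,2,3\})=N$. Thus $r(N)\le5/2$. By Lemma 2, the left side of (17), which equals $5-w_{\mathcal H}\cdot\eta$, is at least $5/2$ at some point of $\mathsf R$.

## 7 CONCLUSIONS

Theorem 2 extends the matroid theorem to a classification of all zero-one facets of the family-variable polytope. The properties of a connected matroid that matter are that its cocircuits form a connected hypergraph and that this hypergraph is critical. The exchange axiom accounts for score equivalence. Theorem 3 extends the corresponding result for characteristic imsets, although it does not classify the facets of that polytope.

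The proof of Theorem 2 also shows how to strengthen a zero-one cutting plane. One reads its terms as rules, prunes the hypergraph of Lemma 1 and splits it into components. Suppose a point satisfies the trivial inequalities and violates the original cut. By (7), it then violates the facet-defining inequality of one of the components.

Theorem 4 is asymptotic: its constant $\gamma'$ is very small, and its objective is not score equivalent. It therefore does not predict running times on statistical data. Finding violated hypergraph inequalities efficiently remains open, and odd cycles are a natural first class to test.

## References

N. Bansal, R.A. Pendavingh, J.G. van der Pol (2015). On the number of matroids. *Combinatorica* **35**:253-277.

V. Chvátal (1975). On certain polytopes associated with graphs. *Journal of Combinatorial Theory B* **18**:138-154.

J.I. Coons, B. Hollering, N. Chakrabarty Paul (2026). Polyhedral geometry of degree-bounded characteristic imset polytopes. arXiv:2611.09633.

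G. Cornuéjols, A. Sassano (1989). On the 0, 1 facets of the set covering polytope. *Mathematical Programming* **43**:45-55.

J. Cussens (2011). Bayesian network learning with cutting planes. In Uncertainty in Artificial Intelligence 27, 153-160.

J. Cussens, D. Haws, M. Studený (2017a). Polyhedral aspects of score equivalence in Bayesian network structure learning. *Mathematical Programming* **164**:285-324. Statement numbers refer to arXiv:1503.00829.

J. Cussens, M. Järvisalo, J.H. Korhonen, M. Bartlett (2017b). Bayesian network structure learning with integer programming: polytopes, facets and complexity. *Journal of Artificial Intelligence Research* **58**:185-229.

M. Gadouleau (2013). Entropy of closure operators. arXiv:1307.6059.

T. Helgason (1974). Aspects of the theory of hypermatroids. In Hypergraph Seminar, Lecture Notes in Mathematics 411, Springer, 191-213.

R. Hemmecke, S. Lindner, M. Studený (2012). Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning* **53**:1336-1349.

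B. Hollering, J. Johnson, L. Solus (2024). Hyperplane representations of interventional characteristic imset polytopes. arXiv:2404.18500.

T. Jaakkola, D. Sontag, A. Globerson, M. Meila (2010). Learning Bayesian network structure using LP relaxations. In AISTATS 2010, 358-365.

D. Kleitman (1969). On Dedekind's problem: the number of monotone Boolean functions. *Proceedings of the American Mathematical Society* **21**:677-682.

G. Loho, A. Padrol, G. Poullot (2025). Many rays of the submodular cone. arXiv:2510.03177.

J.G. Oxley (1992). *Matroid Theory.* Oxford: Oxford University Press.

M.S. Pinsker (1973). On the complexity of a concentrator. In 7th International Teletraffic Conference, 318/1-318/4.

A. Sassano (1989). On the facial structure of the set covering polytope. *Mathematical Programming* **44**:181-202.

M. Studený (2015). How matroids occur in the context of learning Bayesian network structure. In Uncertainty in Artificial Intelligence 31, AUAI Press.

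M. Studený, D.C. Haws (2013). On polyhedral approximations of polytopes for learning Bayesian networks. *Journal of Algebraic Statistics* **4**:59-92.
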